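\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}

\title{Online no-Substitution Clustering\\ When the Cost Is Not Known in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In no-substitution clustering, each arriving point is either made a center on the spot or passed over for good. Existing guarantees in this model concern one cost function, fixed before the stream begins. How many centers are needed if the cost is announced only after the stream has ended? We determine this number up to a constant. For any $\eps\in[0,1]$ we give an efficient algorithm such that, for every radius $r$, the number of points it leaves farther than $2r$ from its centers is at most $1+\eps$ times the number that the best $k$ centers leave farther than $r$. In random order, without knowing the number of points $n$, it takes $O\big(\frac k\eps\log(1+\eps\sqrt{n/k})\big)$ centers in expectation. For every $k\ge2$ this is optimal even offline. In particular, $\Theta(k\log\frac nk)$ centers serve all triangle-type costs and all monotone symmetric norms together, and $\Theta(\sqrt{nk})$ centers give a $2$-approximation to every percentile of the distances. Once the cost is hidden, knowing $n$ is of no help, and neither is seeing the whole dataset.
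\end{abstract}

\section{Introduction}
A clustering can be judged in many ways. The $k$-median, $k$-means and $k$-center costs give increasing weight to badly served points, while robust costs cap the contribution of such points or discard them. In the \emph{offline setting}, an analyst who changes her mind about the cost can cluster the data again.

She cannot do so in the \emph{online no-substitution setting} \citep{hess20,moshkovitz21}, where a point can become a center only at the moment it arrives. The standard example is a clinical trial in which the centers are the treated patients. A trial is evaluated long after recruitment, and by several parties. One asks whether the average patient was represented well, another asks about the worst case, and a third asks about the $95$th percentile. All of them examine the same centers.

\citet{moshkovitz21} found how many centers are needed for a constant $k\ge2$. The answer is $\Theta(n)$ in arbitrary order, $\Theta(\log n)$ in random order, and $\Theta(1)$ in random order when the number of points $n$ is known. She also showed that these three answers are the same for every cost with a triangle-type inequality. This suggests exchanging the quantifiers. If the \emph{number} of centers does not depend on the cost, can the \emph{centers themselves} be chosen without knowing it? We show that they can, and we find the price.

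\subsection{The online framework}
The dataset $X$ consists of $n\ge k$ points in a metric space with distance $d$. Points may coincide, and then they count as different points. They arrive as $x_1,\dots,x_n$, and we write $X_t=\{x_1,\dots,x_t\}$. When $x_t$ arrives, the algorithm sees its distances to the earlier points and decides, irrevocably, whether to take it. The set of centers taken up to and including step $t$ is $T_t$. The algorithm is given neither $n$ nor the rule by which the distances to the centers will be combined into a cost.

To handle all rules together we count badly served points at every scale. Let
\[
\out_t(S,r)=|\{x\in X_t: d(x,S)>r\}|,\qquad \out(S,r)=\out_n(S,r).
\]
We want $\out(T_n,cr)\le(1+\eps)\,\out(S,r)$ for every set $S$ of $k$ centers and every $r$. With a constant $\eps$, this gives a constant approximation for all monotone symmetric norms and all triangle-type costs. With $\eps=0$, it says that every entry of the sorted vector of distances is at most $c$ times the best possible value of that entry. Section~\ref{sec:costs} spells this out.

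\subsection{Our contribution}
\paragraph{Optimal bounds.} Define
\[
\beta(n,k,\eps)=\frac k\eps\,\ln\Big(1+\eps\sqrt{n/k}\Big)\quad\text{for }0<\eps\le1,\qquad \beta(n,k,0)=\sqrt{nk}.
\]
In random order, $O(\beta)$ centers suffice with $c=2$ (Theorem~\ref{thm:random}). For $k\ge2$ and any $c$, however large, $\Omega(\beta)$ centers are needed, even offline and on the real line (Theorem~\ref{thm:lower}). All hidden constants are absolute, so the bounds match in $n$, $k$ and $\eps$ jointly.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & offline & random order, & random order, & arbitrary\\
costs to be served & & $n$ known & $n$ unknown & order\\
\midrule
one triangle-type cost & $\Theta(1)$ & $\Theta(1)$ & $\Theta(\log n)$ & $\Theta(n)$\\
all triangle-type costs & $\Theta(\log n)$ & $\Theta(\log n)$ & $\Theta(\log n)$ & $\Theta(n)$\\
all percentiles & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$ & $\Theta(n)$\\
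\bottomrule
\end{tabular}
\caption{Number of centers for a constant approximation, with constant $k\ge2$. The first row is due to \citet{moshkovitz21}, and it implies the last column.}
\label{tab}
\end{table}

\paragraph{The new landscape.} Table~\ref{tab} summarizes the consequences. Hiding $n$ costs a logarithmic factor, and so does hiding a triangle-type cost, but hiding both costs this factor only once. Asking for all percentiles leads to a new rate, $\sqrt n$. In arbitrary order, we show that forgiving $\Delta$ badly served points reduces the number of centers to $\Theta(nk/\Delta)$ (Theorem~\ref{thm:arbitrary}).

\paragraph{A guarantee that never fails.} The approximation holds at every time, for every order and for every outcome of the coins. Randomness affects only the number of centers. The approximation also holds if each point must be assigned to a center when it arrives, and for this guarantee the factor $2$ is optimal (Claim~\ref{clm:two}). Even $k$ can be left unspecified (Corollary~\ref{cor:k}).

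\paragraph{Technical contribution.} There are two main tools. The first is a \emph{cascade} of samplers. It takes only a constant factor more points than uniform sampling, yet it serves all but a few points of every tight group, with certainty. The second is a \emph{repair rule} that enforces the guarantee against a semidefinite lower bound. Its budget is slightly convex, so an excess that would be present late in the stream is detected, and removed, earlier. Together the two tools avoid the factors that a union bound over the radii would add to the number of centers.

\subsection{Related work}
The closest work is \citet{moshkovitz21}. For unknown $n$, her algorithm takes $O(k\log\frac nk)$ centers and only compares distances, as ours does. It is analyzed for one cost at a time, with success probability $0.9$ and ratio $\exp(O(k\log k))$. With the same order of centers we get, for any fixed $\eps>0$, ratio $2+\eps$ for $k$-median, $4+\eps$ for $k$-means and $2$ for $k$-center, simultaneously. \citet{hess21} obtain a constant ratio with $O(k\log^2k)$ centers when both $n$ and the cost are known. Theorem~\ref{thm:lower} rules out such a bound when the cost is hidden. Arbitrary order is studied by \citet{bhattacharjee21}. Assignment on arrival is the model of \citet{meyerson01}, \citet{liberty16} and \citet{bhaskara20}. In the last two, the order is arbitrary and the number of centers depends on the aspect ratio.

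Offline, it is known that $O(k\log n)$ centers give a constant approximation for all monotone symmetric norms at once; see \citet{kumar06}, \citet{goel06} and \citet{golovin08}. Thus the logarithmic rate is not new offline. Comparing sorted vectors entry by entry goes back to \citet{kleinberg01}. Clustering under a single given norm is treated by \citet{chakrabarty19} and \citet{pulyassary26}, and a single percentile is the $k$-center problem with outliers \citep{charikar01}. \citet{davies25} study all $\ell_p$ norms at once in online correlation clustering. We know of no earlier simultaneous guarantee for irrevocably chosen centers.

The cascade can be viewed as an online version of the density nets of \citet{chan06}. Its test, whether a sampled point is among a point's nearest neighbors, is borrowed from \citet{thorup05}. Our semidefinite program is the standard $k$-colorable version of the relaxation of \citet{lovasz79}; see \citet{gls88}.

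\section{Preliminaries}
\begin{definition}[$(c,\eps)$-universal]
A set $T\subseteq X$ is \emph{$(c,\eps)$-universal} if $\out(T,cr)\le(1+\eps)\,\out(S,r)$ for all $r\ge0$ and all $S\subseteq X$ with $|S|\le k$.
\end{definition}
Our upper bounds prove more than this. They allow $S$ to lie anywhere in the metric space, and they charge $x_t$ its \emph{price} $e_t=d(x_t,T_t)$, which is at least $d(x_t,T_n)$. We use two counters,
\[
U_t(r)=|\{u\le t: e_u>r\}|,\qquad A_t(r)=|\{u\le t: d(x_u,T_{u-1})>r\}|,
\]
where $d(x,\emptyset)=\infty$. The second counter also includes the points that were far on arrival and were taken, so $\out_t(T_t,r)\le U_t(r)\le A_t(r)$.

A set is \emph{$r$-separated} if all its pairwise distances exceed $r$. For weights $y$ on the points, $y(I)$ is the total weight of the set $I$. A random order is uniform, and an arbitrary order is fixed before the algorithm tosses its coins.

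\section{The offline case}
We begin with the lower bound, which does not use irrevocability at all.

\begin{theorem}\label{thm:lower}
For any $n\ge k\ge2$, $c\ge1$ and $\eps\in[0,1]$, there are $n$ points on the line for which every $(c,\eps)$-universal set has at least $\beta(n,k,\eps)/16$ points.
\end{theorem}

The dataset consists of levels at rapidly growing scales, each with $k-1$ groups. At the radius that belongs to level $i$, all lower levels look like one cluster, each group of level $i$ looks like one cluster, and the points of higher levels are isolated. A set that misses many groups of level $i$ can make up for them only by taking isolated points one by one. Balancing the sizes of the groups against the number of levels gives $\beta$. The proof is in Appendix~\ref{apx:lower}.

\section{The case of arbitrary order}
Suppose that each point is taken with probability $2^{-j}$. A typical tight group then receives a center after about $2^j$ of its points have arrived. However, some groups wait logarithmically longer, and a cost chosen in hindsight may single them out.

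Algorithm~\ref{alg:cascade} corrects this. A point whose $2^j$ nearest predecessors were all unlucky moves down to a second sampler with twice the rate, then possibly to a third, and so on. A point moves down with probability at most $1/e$ while the rate only doubles, so the total expense is a geometric series. The lists $L_0,L_1,\dots$ are initially empty and persist between calls.

\begin{algorithm}[ht]
\caption{Cascade$(x,j)$}\label{alg:cascade}
\begin{algorithmic}[1]
\FOR{$i=j,j-1,\dots,0$}
\STATE $P=$ the $2^i$ points of $L_i$ nearest to $x$, ties broken by arrival time (all of $L_i$ if it is shorter)
\STATE append $x$ to $L_i$
\STATE with probability $2^{-i}$: mark $x$ at level $i$, take $x$ as a center, and \textbf{return}
\STATE \textbf{if} $|P|<2^i$ or some point of $P$ is marked at level $i$ \textbf{then return}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cascade}
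Suppose the sequence of calls to Algorithm~\ref{alg:cascade} does not depend on its coins.
\begin{enumerate}
\item A point that enters at level $j$ is taken with probability at most $4\cdot2^{-j}$.
\item For every outcome of the coins and every $r,J\ge0$, consider the points that entered at a level at most $J$ and had no center within distance $r$ when their call ended. They can be partitioned into fewer than $2^{J+1}$ sets, each of which is $r$-separated.
\end{enumerate}
\end{lemma}

A $2r$-separated set has at most $k$ points within distance $r$ of any given $k$ centers. Hence the cascade alone settles the case of arbitrary order, where some additive slack is necessary for a sublinear bound.

\begin{theorem}\label{thm:arbitrary}
Let $k\ge2$ and $2k\le\Delta\le n/10$. There is an online algorithm that, in any order, takes at most $16nk/\Delta$ centers in expectation and always satisfies $U_t(2r)\le\out_t(S,r)+\Delta$ for all $t$, $r$ and $|S|\le k$.

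Conversely, let $a,c\ge1$, and suppose that on every ordered dataset an online algorithm satisfies, with probability at least $0.9$, $\out(T_n,cr)\le a\cdot\out(S,r)+\Delta$ for all $r$ and all $S\subseteq X$ with $|S|\le k$. Then on some input it takes $\Omega(nk/\Delta)$ centers in expectation, even if it knows $n$.
\end{theorem}
Both proofs are in Appendix~\ref{apx:arbitrary}.

\section{The case of random order}
To remove the additive slack, the algorithm needs to know how many points it may leave badly served at each radius. We first construct a lower bound on the optimal number, and then describe the algorithm.

\subsection{Certifying outliers}
Let $\zeta_t(r)$ be the minimum of $\sum_{x\in X_t}(1-y_x)$ over vectors $y\in[0,1]^{X_t}$ and symmetric matrices $M$ such that
\begin{equation}\label{eq:sdp}
\begin{pmatrix}k&y^\top\\ y&M\end{pmatrix}\succeq0,\qquad M_{xx}=y_x,\qquad M_{xx'}=0\ \text{ whenever } d(x,x')>r .
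\end{equation}

\begin{lemma}\label{lem:sdp}
\begin{enumerate}
\item $\zeta_t(2r)\le\out_t(S,r)$ for every set $S$ of at most $k$ points of the metric space.
\item If $y$ is feasible and $I\subseteq X_t$ is $r$-separated, then $y(I)\le k$.
\item A feasible solution stays feasible when points are deleted or $r$ is increased. Hence $\zeta_t(r)$ is nondecreasing in $t$ and nonincreasing in $r$.
\item An integer $z_t(r)\ge0$ with $\zeta_t(r)-2<z_t(r)\le\zeta_t(r)$ can be computed deterministically in polynomial time.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{apx:aux}.

\subsection{The algorithm}
Set $Z=\lceil2^{14}k/\eps^2\rceil$, with $Z=\infty$ if $\eps=0$, and define
\[
j(w)=\Big\lfloor\log_2\max\Big\{1,\tfrac18\sqrt{w/k}\Big\}\Big\rfloor,\qquad g(z)=(1+\eps)z-\eps z^{3/4}.
\]
Note that $g(0)=0$, $g(1)=1$, and the slope of $g$ on $[1,\infty)$ is between $1$ and $2$. Call a radius $r$ \emph{tight} at step $t$ if
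\begin{equation}\label{eq:tight}
U_{t-1}(r)+1>\min\{z_t(r),Z\}\qquad\text{and}\qquad A_{t-1}(r)+1>g(z_t(r)).
\end{equation}
Algorithm~\ref{alg:main} has three rules.
\begin{itemize}
\item \textbf{Base.} A small set $B$ of centers is built without coins. The distance from $x_t$ to $B$ is translated into a score $w_t$, the number of outliers that can be certified just below this distance. A low score means an unusual point, and the points with the lowest scores join $B$.
\item \textbf{Sampling.} A point of score $w\le Z$ enters the cascade at a rate of about $\sqrt{k/w}$.
\item \textbf{Repair.} A point is taken if it would be badly served at a tight radius.
\end{itemize}

\begin{algorithm}[ht]
\caption{Online clustering with unknown cost, $n$ unknown}\label{alg:main}
\begin{algorithmic}[1]
\STATE $B=\emptyset$
\FOR{$t=1,2,\dots$}
\STATE $b_t=d(x_t,B)$; \textbf{if} $b_t=0$ \textbf{then} continue to the next point
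\STATE $w_t=\min\{z_t(r):0\le r<b_t\}$
\IF{$w_t\le6k$}
\STATE take $x_t$ as a center and add it to $B$ \COMMENT{base}
\ELSIF{$w_t\le Z$}
\STATE Cascade$(x_t,j(w_t))$ \COMMENT{sampling}
\ENDIF
\IF{$x_t$ was not taken and some $r$ with $0\le r<d(x_t,T_{t-1})$ is tight}
\STATE take $x_t$ as a center \COMMENT{repair}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every quantity depends on $r$ only through its comparisons with the distances in $X_t$. Thus $O(t^2)$ radii are examined at step $t$, and the running time is polynomial.

\begin{theorem}\label{thm:random}
For any $n\ge k\ge1$ and $\eps\in[0,1]$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item For every order and every outcome of the coins, $U_t(2r)\le(1+\eps)\,\out_t(S,r)$ for all $t$, all $r\ge0$ and all sets $S$ of at most $k$ points of the metric space. In particular, $T_n$ is $(2,\eps)$-universal.
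\item If the order is random, then $\E|T_n|=O(\beta(n,k,\eps))$.
\end{enumerate}
\end{theorem}

The first part follows directly from the repair rule (Claim~\ref{clm:sure}). For the second part we show that a score of at most $m$ occurs at step $t$ with probability $O((m+k)/t)$. This bounds the first two rules by $O(\beta)$ centers (Claims~\ref{clm:base} and~\ref{clm:sample}). The main work is to show that the repair rule is used at step $t$ with probability only $O(k/t)$. Consider a radius at which about $m$ points of $X_t$ are outliers. There are three ranges.

If $m\le Z$, the cascade leaves at most $\frac14\sqrt{mk}$ inliers badly served. On the other hand, the algorithm very likely serves more than this number of outliers, so it is ahead of the optimum (Claim~\ref{clm:small}). This is why $\eps=0$ is possible.

If $m>Z$, the same radius had at most $Z$ outliers early in the stream. The cascade served almost all inliers at that time. Since the order is random, its centers also serve almost all later inliers (Claim~\ref{clm:medium}).

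The failure probability of the last argument does not decrease with $m$, so very large $m$ needs one more idea. The ratio $g(z)/z$ increases with $z$. Therefore a radius that is over budget at step $t$ was, with high probability, over budget during most of the first half of $X_t$. During that period the repair rule took nearly every badly served point, which removes the excess (Claim~\ref{clm:large}). The full proof is in Appendix~\ref{apx:random}. We have not optimized the constants in the number of centers.

The factor $2$ in the first part of the theorem cannot be lowered.

\begin{claim}\label{clm:two}
Let $c<2$ and $\eps\ge0$. Suppose an algorithm, given $n$ and a random order, satisfies with probability at least $0.9$ that $U_n(cr)\le(1+\eps)\,\out(S,r)$ for all $r$ and all $S\subseteq X$ with $|S|\le k$. Then on some dataset it takes $\Omega(n)$ centers in expectation.
\end{claim}

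\section{General cost functions}\label{sec:costs}
We now translate Theorem~\ref{thm:random} into approximation ratios. A \emph{triangle-type cost} is a sum $\sum_xf(d(x,S))$, where $f$ is nondecreasing, $f(0)=0$, and $f(2v)\le Df(v)$ for a constant $D$. Then $f\circ d$ satisfies the triangle-type inequality of \citet{moshkovitz21}. A function of a vector is \emph{symmetric} if permuting the entries does not change it.

\begin{corollary}\label{cor:costs}
Let $e=(e_1,\dots,e_n)$ be the prices under Algorithm~\ref{alg:main}. Let $S$ be any set of at most $k$ centers, and let $v_t=d(x_t,S)$. Then all of the following hold.
\begin{enumerate}
\item $\sum_tf(e_t)\le(1+\eps)\sum_tf(2v_t)$ for every nondecreasing $f$ with $f(0)=0$.
\item $\|e\|\le2(1+\eps)\|v\|$ for every monotone symmetric norm.
\item If $\eps=0$, then $F(e)\le F(2v)$ for every monotone symmetric function $F$.
\end{enumerate}
\end{corollary}

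The first item gives ratio $(1+\eps)D$ for triangle-type costs. The third gives, for example, ratio $2$ for $k$-center and ratio $4$ for $k$-means with exactly $z$ points discarded, for all $z$ together. A set is a $c$-approximation for all percentiles exactly when it is $(c,0)$-universal, so Theorem~\ref{thm:lower} gives the lower bounds in the last row of Table~\ref{tab}. For the middle row it is enough to hide one parameter.

\begin{claim}\label{clm:trunc}
For any constant $a$ and any $n\ge k\ge2$, there are $n$ points on the line on which $\Omega(k\log\frac nk)$ centers are needed to $a$-approximate the truncated $k$-means cost $\sum_x\min\{d(x,S),\tau\}^2$ for all $\tau>0$ simultaneously.
\end{claim}

Finally, since the guarantee never fails, copies of the algorithm can be combined freely.

\begin{corollary}\label{cor:k}
Without knowing $k$, an online algorithm can give each arriving point an irrevocable label in $\mathbb N\cup\{\infty\}$ such that, for every $k\le n$, the points with label less than $2k$ are $(2,\eps)$-universal for $k$ centers. In random order their expected number is $O(\beta(n,k,\eps))$.
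\end{corollary}
The proofs are in Appendix~\ref{apx:costs}.

\section{Conclusion}
We studied knowledge of the cost as a factor in no-substitution clustering, alongside the order and knowledge of $n$. In random order, the optimal number of centers ranges from $k\log\frac nk$ to $\sqrt{nk}$ as the slack $\eps$ decreases to zero, and it always agrees with the offline optimum up to a constant.

Three questions remain. Theorem~\ref{thm:lower} does not cover $k=1$. Claim~\ref{clm:two} uses assignment on arrival, so a factor below $2$ may be possible if points are assigned at the end and $S\subseteq X$. Lastly, our algorithm stores the whole stream, and we do not know how much memory is necessary.

\appendix
\bigskip\noindent
Appendix~\ref{apx:main} proves the results of the main text. It relies on facts about random orders from Appendix~\ref{apx:order} and on Lemma~\ref{lem:sdp}, which is proved in Appendix~\ref{apx:aux}.

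\section{Proofs of the main results}\label{apx:main}

\subsection{Offline}\label{apx:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction works for every $\eps\ge0$, which we use again in Claim~\ref{clm:trunc}. Put $\kappa=k-1$ and $\nu=\sqrt{n/k}$. Let $L$ be the largest integer with $\sum_{i=0}^{L-1}(1+2\eps)^i\le\nu/2$, that is,
\begin{equation}\label{eq:L}
L=\Big\lfloor\frac{\ln(1+\eps\nu)}{\ln(1+2\eps)}\Big\rfloor\ \text{ if }\eps>0,\qquad L=\lfloor\nu/2\rfloor\ \text{ if }\eps=0.
\end{equation}
Assume $L\ge1$. We show that $\kappa L/2$ centers are needed.

Let $q_L=0$, and for $i=L,\dots,1$ let $s_i=L+\lceil2\eps q_i\rceil$ and $q_{i-1}=q_i+s_i$. Then $q_{i-1}\le(1+2\eps)q_i+L+1$. Since $L+1\le2L\le\nu$, we get $q_0\le(L+1)\nu/2\le\nu^2/2$.

Let $R=4cn$. For $1\le i\le L$ and $1\le h\le\kappa$, group $h$ of level $i$ consists of the points
\[
hR^{i+1}+\ell R^i,\qquad \ell=0,\dots,s_i-1 .
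\]
These are $\kappa q_0\le n/2$ points, and the remaining points are placed at $0$. The levels above $i$ contain $\kappa q_i$ points.

Suppose $|T|<\kappa L/2$. Some level $i$ contains fewer than $\kappa/2$ points of $T$, so $T$ misses more than $\kappa/2$ of its groups. Let $r=nR^i$, and let $S$ consist of $0$ and one point of each group of level $i$. The lower levels lie in $[0,kR^i]$, and each group of level $i$ has diameter at most $r$. Hence $\out(S,r)\le\kappa q_i$.

Now $cr=R^{i+1}/4$. Each group of level $i$, and each single point of a higher level, is at distance at least $R^{i+1}/2$ from the rest of the dataset. Therefore
\[
\out(T,cr)>\frac\kappa2s_i+\kappa q_i-\frac{\kappa L}2\ge(1+\eps)\kappa q_i,
\]
and $T$ is not $(c,\eps)$-universal.

Finally, let $\eps\le1$. If $\beta\ge2k$, then \eqref{eq:L} gives $L\ge\lfloor\beta/2k\rfloor\ge\beta/4k$, so $\kappa L/2\ge\beta/16$. If $\beta<2k$, use instead a dataset with exactly $k$ distinct locations. The condition at $r=0$ forces $k>\beta/2$ centers.
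\end{proof}

\subsection{Arbitrary order}\label{apx:arbitrary}
\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Toss in advance one coin for each point and each level. The list $L_i$ and the sets $P$ at level $i$ are determined by the coins of the levels above $i$. Given those coins, a point that reaches level $i$ is taken there with probability $2^{-i}$, and it moves down with probability at most $(1-2^{-i})^{2^i}\le1/e$. So a point that enters at level $j$ is taken with probability at most
\[
\sum_{h\ge0}e^{-h}2^{h-j}=\frac{2^{-j}}{1-2/e}\le4\cdot2^{-j}.
\]

For the second part, consider a point $x$ of the stated kind. It was not taken, so it stopped at some level $i$ with $1\le i\le J$. Either $L_i$ had fewer than $2^i$ points at that time, or one of the $2^i$ nearest ones was a center, and hence farther than $r$ from $x$. In both cases fewer than $2^i$ earlier points of $L_i$ are within distance $r$ of $x$. Greedy coloring in order of arrival therefore splits the points of this kind that stopped at level $i$ into at most $2^i$ sets that are $r$-separated. Summing over $i$ gives fewer than $2^{J+1}$ sets.
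\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Send every point to the cascade at level $J=\lfloor\log_2(\Delta/2k)\rfloor$. By Lemma~\ref{lem:cascade}, the expected number of centers is at most $4n2^{-J}\le16nk/\Delta$. The points with price above $2r$ form fewer than $2^{J+1}\le\Delta/k$ sets that are $2r$-separated. Each of these has at most $k$ points within distance $r$ of $S$, which proves the upper bound.

For the lower bound we add multiplicities to the increasing sequence of \citet{moshkovitz21}. Let $\kappa=k-1$, $R=4ck$ and $s=\lceil3\Delta/\kappa\rceil$, so that $3\Delta\le\kappa s\le4\Delta$. Round $i$ presents $s$ copies of each of the locations $R^i,2R^i,\dots,\kappa R^i$. The stream consists of $L=\lfloor(n-1)/4\Delta\rfloor=\Omega(n/\Delta)$ rounds, followed by zeros.

Suppose that everything after round $i$ is replaced by zeros. Then $0$ and the locations of round $i$ cover the data with radius $r=kR^{i-1}$. Each location of round $i$ is farther than $cr=R^i/4$ from all other locations. So with probability at least $0.9$ the algorithm leaves at most $\Delta$ points of round $i$ uncovered, and then it takes at least $\kappa/2$ centers in that round. Its behavior in round $i$ is the same on the original stream. Hence it takes at least $0.45\,\kappa L=\Omega(nk/\Delta)$ centers there in expectation.
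\end{proof}

\subsection{Random order}\label{apx:random}
\begin{claim}\label{clm:sure}
Algorithm~\ref{alg:main} always satisfies $U_t(r)\le(1+\eps)\zeta_t(r)$ for all $t$ and $r$.
\end{claim}
\begin{proof}
Assume $U_t(r)>0$, and let $u\le t$ be the last step with $e_u>r$. The point $x_u$ was not taken and $r<d(x_u,T_{u-1})$, so $r$ was not tight at step $u$. Since $U_{u-1}(r)\le A_{u-1}(r)$, the failure of either inequality in \eqref{eq:tight} gives
\[
U_t(r)=U_{u-1}(r)+1\le(1+\eps)z_u(r)\le(1+\eps)\zeta_t(r).\qedhere
\]
\end{proof}

\paragraph{Setup for counting centers.}
We bound the probability that $x_t$ is taken, for a fixed $t\ge100k$. Condition on the set $X_t$, whose order is then uniform. Let $s=\lfloor t/2\rfloor\ge t/3$. The \emph{history} up to step $u$ consists of $x_1,\dots,x_u$ and their coins. Given the history up to step $s$, the point $x_t$ is uniform in $X_t\setminus X_s$.

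For an integer $m\ge100k$, let $r_m$ be the smallest $r\ge0$ with $\zeta_t(r)\le m$. It exists because $\zeta_t$ is a right-continuous step function that is eventually zero. Let $D_m$ be the set of points of $X_t\setminus X_s$ that are farther than $r_m$ from the base set at the end of step $s$.

If also $m\le t$, fix an optimal solution of \eqref{eq:sdp} for $X_t$ and $r_m$. Decrease its weights to obtain $y\in[0,1]^{X_t}$ such that the \emph{outlier weights} $o=1-y$ sum to exactly $m$. These weights depend on $m$ and $X_t$, but not on the order. By Lemma~\ref{lem:sdp},
\begin{equation}\label{eq:weights}
y(I)\le k\ \text{ for every $r_m$-separated }I,\qquad \zeta_u(r_m)\le o(X_u)\le m\ \text{ for every }u\le t.
\end{equation}

The base set and the scores do not depend on the coins, so Lemma~\ref{lem:cascade} applies once the order is fixed. It has the following consequence for $u\le t$ and any finite $m'$:
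\begin{equation}\label{eq:inliers}
\text{if }\ 64k\le m'\le Z\ \text{ and }\ o(X_u)\le m',\ \text{ then }\ y(\{x_v:v\le u,\ e_v>r_m\})\le\tfrac14\sqrt{m'k}.
\end{equation}
Indeed, such a point $x_v$ has $b_v>r_m$, so $w_v\le z_v(r_m)\le m'$. As it was not taken, it entered the cascade, at a level at most $j(m')$. These points form fewer than $2^{j(m')+1}\le\frac14\sqrt{m'/k}$ sets that are $r_m$-separated, and each set has weight at most $k$.

\begin{claim}\label{clm:base}
$\E|D_m|^2=O(m^2)$ for every $m\ge100k$.
\end{claim}
\begin{proof}
We may assume $m\le t$. Since $|D_m|\le y(D_m)+m$, it suffices to show that $\Pr(y(D_m)\ge am)=O(a^{-3})$ for $a\ge16$. Let $u=\lceil4kt/(m\sqrt a)\rceil$, and note that $u\le s$.

If $u=1$, then $o(X_u)\le6k$. Otherwise $\E\,o(X_u)=mu/t\le8k/\sqrt a$, and \eqref{eq:chernoff} gives
\[
\Pr(o(X_u)>6k)\le(4/\sqrt a)^{6k}\le4^6a^{-3}.
\]
Suppose $o(X_u)\le6k$. By \eqref{eq:weights}, every $x_v$ with $v\le u$ and $b_v>r_m$ has score at most $6k$ and joins $B$. These points are therefore $r_m$-separated, and their $y$-weight is at most $k$. Apply Claim~\ref{clm:progress} to the base set. The probability that $o(X_u)\le6k$ and $y(D_m)\ge am$ is at most
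\[
\exp\Big(k-\frac{amu}{2t}\Big)\le\exp(k-2k\sqrt a)\le e^{-\sqrt a}.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:sample}
The base and sampling rules take $x_t$ with probability $O\big(\sqrt{k\min\{Z,t\}}/t\big)$.
\end{claim}
\begin{proof}
Let $m\ge100k$. If $w_t\le m$, then some $r<b_t$ has $\zeta_t(r)\le m+2$, so $x_t\in D_{m+2}$. By Claim~\ref{clm:base},
\[
\Pr(w_t\le m)\le\frac{\E|D_{m+2}|}{t-s}=O(m/t).
\]
Thus scores up to $100k$ contribute $O(k/t)$. Given the order, the cascade takes a point of score $w$ with probability at most $4\cdot2^{-j(w)}\le64\sqrt{k/w}$. So the scores in $(m,2m]$ contribute $O(\sqrt{km}/t)$. Sum this over $m=100k\cdot2^i$. The sum is geometric, and only scores up to $\min\{Z,t\}$ enter the cascade.
\end{proof}

We turn to the repair rule. Say that $r$ has \emph{rank} $m$ if $\lceil\zeta_t(r)\rceil=m$. In this case $m\le t$ and $z_t(r)\ge m-2$, and $r\ge r_m$ when $m\ge100k$. Call an event \emph{$m$-safe} if it is determined by the history up to step $s$ and it implies that no radius of rank $m$ is tight at step $t$. The next three claims give likely $m$-safe events for all $100k\le m\le t$.

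\begin{claim}\label{clm:small}
If $100k\le m\le Z$, there is an $m$-safe event $E_m$ with $\Pr(\neg E_m)\le e^{-m/24}+e^{-\sqrt m/6}$.
\end{claim}
\begin{proof}
Let $E_m$ be the event that $o(\{x_u:u\le s,\ e_u\le r_m\})\ge\frac23\sqrt{mk}$. The size of a set is its $y$-weight plus its $o$-weight. So on $E_m$, by \eqref{eq:inliers} with $m'=m$, every $r$ of rank $m$ satisfies
\[
U_{t-1}(r)\le U_{t-1}(r_m)\le\tfrac14\sqrt{mk}+m-\tfrac23\sqrt{mk}\le m-4 .
\]
The first inequality of \eqref{eq:tight} then fails, so $E_m$ is $m$-safe.

Since $\E\,o(X_s)\ge m/3$, we have $o(X_s)\ge m/6$ except with probability $e^{-m/24}$. Fix such an order, and consider $u\le s$. If $b_u\le r_m$, or if $x_u$ joins $B$, then $e_u\le r_m$. Otherwise $w_u\le m\le Z$, and the first coin of $x_u$ in the cascade makes it a center with probability at least $2^{-j(m)}\ge8\sqrt{k/m}$. These coins are independent. Hence the weight in $E_m$ is at least a sum of independent $[0,1]$ variables with mean at least $\frac43\sqrt{mk}$. By \eqref{eq:chernoff2}, this sum is below $\frac23\sqrt{mk}$ with probability at most $e^{-\sqrt{mk}/6}$.
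\end{proof}

Now let $m>Z$, so that $\eps>0$. Let $V_u$ be the set of points of $X_t\setminus X_u$ that are farther than $r_m$ from $T_u$, and put
\[
\Phi_u=A_u(r_m)+|V_u|,\qquad I_u=y(\{x_v:v\le u,\ d(x_v,T_{v-1})>r_m\}),\qquad G=\lfloor g(m-2)\rfloor .
\]
The counter $A_u(r_m)$ increases only when a point of $V_{u-1}$ arrives, so $\Phi_u$ is nonincreasing. Define
\[
E_m=\{\Phi_s<G\}.
\]
On this event every $r$ of rank $m$ satisfies $A_{t-1}(r)+1\le\Phi_s+1\le g(m-2)\le g(z_t(r))$. The second inequality of \eqref{eq:tight} then fails, so $E_m$ is $m$-safe.

Since $\eps m\ge2^{14}$, we have $G\ge g(m)-5\ge(1+\eps/2)m$. Also $\Phi_u\le m+I_u+y(V_u)$, because the total $o$-weight is $m$. Therefore
\begin{equation}\label{eq:enough}
E_m\text{ holds if, for some }u\le s,\quad I_u\le\eps m/4\ \text{ and }\ y(V_u)<\eps m/4 .
\end{equation}
The points counted in $I_u$ that were taken as centers are $r_m$-separated, and the others have price above $r_m$. Hence
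\begin{equation}\label{eq:I}
I_u\le k+y(\{x_v:v\le u,\ e_v>r_m\})\le k+U_u(r_m).
\end{equation}

\begin{claim}\label{clm:medium}
If $m>Z$, then $\Pr(\neg E_m)\le2e^{-3\sqrt Z}$.
\end{claim}
\begin{proof}
Let $u=\lceil Zt/4m\rceil$. Since $t\ge m>Z\ge4$, we have $u\le Zt/2m$ and $u\le s$. Thus $\E\,o(X_u)\le Z/2$, and $o(X_u)\le Z$ except with probability $e^{-Z/6}$. When $o(X_u)\le Z$, inequalities \eqref{eq:inliers} and \eqref{eq:I} give
\[
I_u\le k+\tfrac14\sqrt{Zk}\le\sqrt{Zk}\le\eps Z/128 .
\]
By Claim~\ref{clm:progress}, the probability that $I_u\le\eps Z/128$ and $y(V_u)\ge\eps m/4$ is at most $\exp(\eps Z/128-\eps Z/32)$. This is at most $e^{-3\sqrt Z}$, since $\eps Z\ge128\sqrt Z$. The claim follows from \eqref{eq:enough} and $Z/6\ge3\sqrt Z$.
\end{proof}

\begin{claim}\label{clm:large}
If $m>Z^{12}$, then $\Pr(\neg E_m)\le8m\,e^{-m^{1/3}/24}+e^{-\sqrt m}$.
\end{claim}
\begin{proof}
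We may assume $G\le t$, since otherwise $E_m$ always holds. Let $\lambda=m^{2/3}$. There are three steps.

\emph{Step 1: if $E_m$ fails, the counter $A$ grows steadily.}
Let $H_u$ be the Markov chain that starts at $0$ and increases by one at step $u+1$ with probability $(G-H_u)/(t-u)$. It is distributed as the number of arrivals, up to step $u$, from a fixed set of $G$ points. Given the history, $A_u(r_m)$ increases with probability $(\Phi_u-A_u(r_m))/(t-u)$. If $\Phi_u\ge G$ and $A_u(r_m)=H_u$, this is at least the probability for $H$, and we couple the two so that $H$ increases only if $A$ does. In all other cases $H$ moves independently. Then $A_u(r_m)\ge H_u$ for as long as $\Phi_u\ge G$. If $E_m$ fails, this covers all $u\le s$.

Apply Claim~\ref{clm:uniform} to $H$ and to $o$, noting that $G\le2m$. Except with probability $8m\,e^{-m^{1/3}/24}$,
\begin{equation}\label{eq:typical}
H_u\ge Gu/t-\lambda\quad\text{and}\quad o(X_u)\le mu/t+\lambda\qquad\text{for all }u\le t.
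\end{equation}

\emph{Step 2: if $E_m$ fails and \eqref{eq:typical} holds, then $I_s\le\eps m/40$.}
Let $\eps t/200\le u\le s$ and $\alpha=u/t$. By Step 1 and \eqref{eq:weights},
\begin{align*}
A_{u-1}(r_m)+1&\ge A_u(r_m)\ge\alpha g(m)-5-\lambda,\\
g(z_u(r_m))&\le g(\alpha m+\lambda)\le g(\alpha m)+2\lambda .
\end{align*}
Using $\eps/200\le\alpha\le1/2$ and $\eps^2m^{1/12}\ge\eps^2Z\ge2^{14}$, we get
\[
\alpha g(m)-g(\alpha m)=\eps m^{3/4}\alpha^{3/4}(1-\alpha^{1/4})\ge\frac{\eps^2m^{3/4}}{1300}\ge12\lambda>3\lambda+5 .
\]
So at all these steps $r_m$ satisfies the second inequality of \eqref{eq:tight}.

If $U_s(r_m)>0$, let $u\le s$ be the last step with $e_u>r_m$. The radius $r_m$ was not tight at that step. If the first inequality of \eqref{eq:tight} failed, then $U_s(r_m)\le Z$. If the second one failed, then $u<\eps t/200$, and
\[
U_s(r_m)\le g(z_u(r_m))\le2\,o(X_u)\le\eps m/100+2\lambda .
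\]
Since $m>Z^{12}$, each of $k$, $Z$ and $\lambda$ is at most $\eps m/200$. In all cases $U_s(r_m)\le\eps m/50$, and \eqref{eq:I} gives $I_s\le\eps m/40$.

\emph{Step 3: this is unlikely.}
By \eqref{eq:enough}, if $E_m$ fails and $I_s\le\eps m/40$, then $y(V_s)\ge\eps m/4$. By Claim~\ref{clm:progress} and $s\ge t/3$, the last two inequalities hold together with probability at most
\[
\exp(\eps m/40-\eps m/24)=e^{-\eps m/60}\le e^{-\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The first part follows from Claim~\ref{clm:sure}, applied at radius $2r$, and Lemma~\ref{lem:sdp}.

For the second part, suppose the repair rule takes $x_t$ because of a tight radius $r$ of rank $m$. Then $r<d(x_t,T_{t-1})\le b_t$. If $m<100k$, then $x_t\in D_{100k}$. Otherwise $x_t\in D_m$ and $E_m$ fails. Both $D_m$ and $E_m$ are determined by the history up to step $s$. By the Cauchy--Schwarz inequality and Claim~\ref{clm:base}, the repair rule takes $x_t$ with probability at most
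\[
\frac1{t-s}\Big(\E|D_{100k}|+\sum_{m=100k}^t\E\big[|D_m|\mathbf 1_{\neg E_m}\big]\Big)
\le\frac{O(1)}t\Big(k+\sum_{m=100k}^tm\sqrt{\Pr(\neg E_m)}\Big).
\]
The last sum is bounded by an absolute constant. For $m\le Z$ and for $m>Z^{12}$, Claims~\ref{clm:small} and~\ref{clm:large} bound its terms by those of a fixed convergent series. By Claim~\ref{clm:medium}, the remaining terms contribute at most $2Z^{24}e^{-1.5\sqrt Z}=O(1)$.

Together with Claim~\ref{clm:sample}, this shows that $x_t$ is taken with probability $O(\sqrt{k\min\{Z,t\}}/t)$ for every $t\ge100k$. The earlier steps contribute $O(k)$ centers. Summing over $t$,
\[
\E|T_n|=\begin{cases}O(\sqrt{nk})&\text{if }n\le Z,\\[2pt] O\big(\sqrt{kZ}\,(1+\ln(n/Z))\big)&\text{if }n>Z.\end{cases}
\]
In the first case $\eps\sqrt{n/k}=O(1)$, so $\beta=\Theta(\sqrt{nk})$. In the second case $\sqrt{kZ}=O(k/\eps)$ and $1<n/Z\le\eps^2n/k$. In both cases $\E|T_n|=O(\beta)$.
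\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:two}]
Take a hub and $n-1$ leaves, where each leaf is at distance $1$ from the hub and $2$ from the other leaves. With $S=\{\text{hub}\}$ and $r=1$, the requirement says that no price exceeds $c<2$. So every leaf that arrives before the hub must be taken. With probability at least $1/2$ there are at least $(n-1)/2$ such leaves. The algorithm therefore takes at least $(n-1)/2$ centers with probability at least $0.4$.
\end{proof}

\subsection{General cost functions}\label{apx:costs}
\begin{proof}[Proof of Corollary~\ref{cor:costs}]
By Theorem~\ref{thm:random}, $|\{t:e_t>r\}|\le(1+\eps)|\{t:2v_t>r\}|$ for all $r\ge0$. Taking limits from the left gives the same inequality with $\ge r$ in place of $>r$, for all $r>0$. For $h\ge0$, the set $\{f>h\}$ is empty or a ray of one of these two forms. Integrating over $h$ gives the first item.

The sum of the $\ell$ largest entries of $e$ is $\int_0^\infty\min\{\ell,|\{t:e_t>r\}|\}\,dr$. So it is at most $1+\eps$ times the corresponding sum for $2v$. The second item now follows from Ky Fan's dominance theorem, which says that if one nonnegative vector is dominated by another in all these sums, then it is dominated in every monotone symmetric norm.

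If $\eps=0$, take $r$ to be the $\ell$-th largest entry of $2v$. Fewer than $\ell$ entries of $e$ exceed $r$. Hence the sorted vector $e$ is at most the sorted vector $2v$ in every entry, which gives the third item.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:trunc}]
We may assume that $a\ge2$ is an integer. Let $T$ be an $a$-approximation for all $\tau$. Given $S$ and $r>0$, choose $\tau=2r\sqrt{an}$. The cost of $T$ is at least $\tau^2\,\out(T,\tau)$, and the cost of $S$ is at most $\tau^2\,\out(S,r)+nr^2$. Hence $\out(T,\tau)\le a\cdot\out(S,r)+1/4$, and by integrality the last term can be dropped. Letting $r\to0$ covers $r=0$. So $T$ is $(2\sqrt{an},a-1)$-universal.

The construction in Appendix~\ref{apx:lower} allows any $c$ and any $\eps\ge0$. It forces $(k-1)L/2$ centers when $L\ge1$, where $L$ is given by \eqref{eq:L} with $\eps=a-1$. This is $\Omega(k\log\frac nk)$. If $L=0$, then $n<4k$, and a dataset with $k$ distinct locations suffices.
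\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Run a separate copy of Algorithm~\ref{alg:main} for each parameter $k'=1,2,4,\dots$, and label a point with the smallest $k'$ whose copy takes it. Up to step $t$, all copies with $k'\ge t$ simply take every new location, so only finitely many have to be simulated.

The points with label less than $2k$ include the centers of a copy with $k'\ge k$, so they are universal. The ratio $\beta(n,k,\eps)/\sqrt k$ is nondecreasing in $k$, and $\beta(n,2k,\eps)\le2\beta(n,k,\eps)$. Hence the bounds of Theorem~\ref{thm:random} for $k'<2k$ sum geometrically to $O(\beta(n,k,\eps))$. A copy with $n<k'<2k$ adds at most $n<2k$ points.
\end{proof}

\section{Facts about random orders}\label{apx:order}
We use the following Chernoff bounds. Let $Y$ be a sum of independent $[0,1]$ variables. If $\E Y\le\mu$, then for $x>\mu$ and $0\le\lambda\le\mu$,
\begin{equation}\label{eq:chernoff}
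\Pr(Y\ge x)\le(e\mu/x)^x,\qquad\Pr(Y\ge2\mu)\le e^{-\mu/3},\qquad\Pr(|Y-\E Y|\ge\lambda)\le2e^{-\lambda^2/3\mu}.
\end{equation}
If $\E Y\ge\mu$, then
\begin{equation}\label{eq:chernoff2}
\Pr(Y\le\mu/2)\le e^{-\mu/8}.
\end{equation}
By \citet[Theorem~4]{hoeffding63}, the moment generating function of a sample sum without replacement is at most the one with replacement. So the same bounds hold for the total weight of a uniform subset of fixed size, when the weights lie in $[0,1]$.

In the next two claims, a fixed set $X_t$ with fixed weights $y\in[0,1]^{X_t}$ arrives in random order. The first claim says that if little weight was far on arrival, then little weight is still far.

\begin{claim}\label{clm:progress}
Let $C_0\subseteq C_1\subseteq\cdots$ be sets of points, where $C_u$ is determined by the history up to step $u$. Fix $r$. Let $W_u$ be the weight of the points of $X_t\setminus X_u$ that are farther than $r$ from $C_u$, and let $I_u$ be the weight of the points $x_v$, $v\le u$, with $d(x_v,C_{v-1})>r$. Then for any $u\le t$ and $b,\lambda\ge0$,
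\[
\Pr(I_u\le b\ \text{ and }\ W_u\ge\lambda)\le\exp\Big(b-\frac{\lambda u}{2t}\Big).
\]
\end{claim}
\begin{proof}
Given the history up to step $v$, the increment $I_{v+1}-I_v$ lies in $[0,1]$ and has mean $W_v/(t-v)\ge W_v/t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
\[
\exp\Big(-I_u+\frac1{2t}\sum_{v<u}W_v\Big)
\]
is a supermartingale that starts at $1$. The sequence $W_v$ is nonincreasing, so on the stated event the process is at least $\exp(-b+\lambda u/2t)$. Apply Markov's inequality.
\end{proof}

\begin{claim}\label{clm:uniform}
Let $m\ge8$, and suppose the total weight $\mu$ satisfies $1\le\mu\le2m$. With probability at least $1-4m\,e^{-m^{1/3}/24}$, we have $|y(X_u)-\mu u/t|\le m^{2/3}$ for all $u\le t$.
\end{claim}
\begin{proof}
The deviation is zero at $u=0$ and at $u=t$. There are at most $\mu\le2m$ positive multiples of $\lceil t/\mu\rceil$ up to $t$. By \eqref{eq:chernoff}, at each of them the deviation exceeds $m^{2/3}/2$ with probability at most $2e^{-m^{1/3}/24}$. Between two consecutive times of this grid, $y(X_u)$ is monotone and $\mu u/t$ changes by at most $1+\mu/t\le2\le m^{2/3}/2$.
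\end{proof}

\section{Auxiliary claims}\label{apx:aux}
\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
For the first item, assign each point within distance $r$ of $S$ to one nearest center. This gives disjoint sets $Q_1,\dots,Q_k$, possibly empty, of diameter at most $2r$. The matrix $\sum_{i=1}^k(1,\mathbf 1_{Q_i})(1,\mathbf 1_{Q_i})^\top$ is feasible for radius $2r$, and its value is $\out_t(S,r)$.

For the second item, evaluate the quadratic form of \eqref{eq:sdp} at the vector $(-1,\mathbf 1_I)$. The result is $k-2y(I)+y(I)$, and it is nonnegative.

For the third item, a principal submatrix of a positive semidefinite matrix is positive semidefinite, and increasing $r$ only removes constraints.

For the last item, the feasible region is bounded, and $y_x=1/2t$ with $M$ diagonal is strictly feasible with an inverse polynomial margin. So the ellipsoid method finds, in polynomial time, a number $\tilde\zeta$ within $1/2$ of $\zeta_t(r)$ \citep{gls88}. Take $z_t(r)=\max\{0,\lfloor\tilde\zeta-1/2\rfloor\}$.
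\end{proof}

\end{document}
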